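\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\T}{{\rm T}}
\DeclareMathOperator{\rg}{rg}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{The smallest detectable range of normal treatment means in multi-arm cluster randomized trials and block designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Power-based designs for multi-arm trials are usually derived for a fixed chi-square test. This paper optimizes over the test as well. We consider normal responses with known covariance and any connected design whose information matrix has nonpositive off-diagonal entries. This class contains parallel cluster randomized trials with arm-specific cluster sizes and correlations, and all connected block designs. Let $W$ be the expected range of the estimation errors and $D$ the largest standard error of a treatment difference. At a fixed level and power, we prove that the smallest range of treatment means whose detection can be guaranteed by some test is $W+O\{D\log(2+W/D)\}$, uniformly in the design and the number of treatments. The test based on the range of the estimates is within a constant factor of the best test in every such design, and is asymptotically optimal, with the sharp constant, whenever $W/D\to\infty$. Both conclusions fail for general information matrices. Minimizing $W$ is a convex design problem, for which we give an equivalence theorem. For parallel trials with $K+1$ arms and approximate designs fixed in advance, the minimal number of clusters is determined by an entropy $H\le\log(K+1)$, up to constants in general and with the sharp constant as $H\to\infty$. The chi-square test with its own maximin design needs more clusters by a factor of order $\sqrt K/(1+H)$.
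\end{abstract}

\section{Introduction}

A multi-arm cluster randomized trial (CRT) compares several interventions by assigning whole villages, schools or clinics to them. Clusters are expensive, so the main question at the planning stage is how many are needed. In a standard form of this question, the investigator names a difference $\delta$ and requires that the hypothesis of equal treatment means be rejected with high probability whenever some two means differ by at least $\delta$. The same requirement arises when clusters are stratified or matched, and in incomplete block experiments, where the number of treatments may be large.

The design literature answers this question for a given test. \citet{Baldi2021} maximized the noncentrality parameter of the Wald test for heterogeneous groups. Maximin designs for specified tests were obtained by \citet{SinghDavidov2019,SinghDavidov2020} and \citet{SSD2025}. Our starting point is the work of \citet{WaniSingh2026}, who solved the maximin problem for the chi-square (quasi-score) test in parallel CRTs with arm-specific cluster sizes and intracluster correlations (ICCs). For normal responses their criterion amounts to minimizing the largest standard error $D$ of an estimated treatment difference.

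The investigator's requirement, however, does not mention a test. To find how many clusters are necessary, one has to optimize the design and the test together. \citet{Kiefer1958} proposed such a joint criterion for spherical alternatives. For alternatives defined by the range, symmetry identifies the best test in the balanced one-way layout, and \citet{HayterHurn1992} compared it with the $F$ test and the studentized range test. In an unbalanced or incomplete design there is no such symmetry, and the estimates are in general correlated.

The closest general results come from minimax detection theory \citep{IngsterSuslina2003}. For independent observations with unequal variances, \citet{CMS2022} showed that the detection threshold in the maximum norm is within constant factors of the expected maximum of the noise. Particular dependence structures have also been treated, including equicorrelated and grouped noise \citep{KotekalGao2021} and signals along paths in regular trees \citep{ACHZ2008}. In general, though, a signal can be detected well below the maximum of the noise, and the scan test need not be optimal \citep{ABDL2010}. We know of no earlier determination of the threshold for an arbitrary block design, even up to a constant factor.

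This article determines the threshold for every connected design whose information matrix is a weighted graph Laplacian, assuming normal responses with known covariance. It equals the expected range $W$ of the estimation errors, up to a remainder of order $D\log(2+W/D)$. No balance, regularity or spectral condition is needed. In these designs, detecting that some two treatments differ is thus, to first order, as hard as estimating all the differences simultaneously. The result also has a simple reading in terms of the random walk on the graph of the design: the chi-square test is governed by the largest commute time, and the best test by the cover time.

We then apply the result to allocation. In any class of such designs that is closed under pooling, the minimal number of clusters over all designs and tests is of order $\inf W^2/\delta^2$, with constant tending to one as $\inf W/\inf D\to\infty$. We evaluate this quantity in both of the settings of \citet{WaniSingh2026} for normal responses, namely prespecified and optimized cluster sizes.

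Section 2 gives the model and the criteria. Section 3 contains the main theorem, with examples that show its limits. Optimal designs are studied in Section 4, and Section 5 discusses the results. Proofs are in the Appendix.

\section{Model formulation and design criteria}

\subsection{Model}

Let $\mathcal S=\{0,\ldots,K\}$, $K\ge1$, index the treatments, and let $\theta\in\mathbb R^{\mathcal S}$ be the vector of their means. The data have distribution $N(X_1\theta+X_2\nu,\Sigma)$, where $\Sigma$ is known and positive definite, and the nuisance parameter $\nu$ includes a general mean. We assume that all treatment contrasts are estimable. Up to an additive constant, the generalized least squares estimator is
\begin{equation}\label{model}
\hat\theta=\theta+Z,\qquad Z\sim N(0,C^{+}),
\end{equation}
where the information matrix $C$ is nonnegative definite of rank $K$, $C\one=0$, and $C^+$ is its Moore--Penrose inverse. Write $\rg(\theta)=\max_i\theta_i-\min_i\theta_i$. We test
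\[
H_0:\rg(\theta)=0\qquad\text{against}\qquad H_1:\theta\in\Delta_\delta=\{\theta:\rg(\theta)\ge\delta\}.
\]
It suffices to consider tests, possibly randomized, that are based on $\hat\theta$. Indeed, for each $\theta$ choose $\nu$ so that the mean of the data is $\Sigma^{-1}$-orthogonal to the columns of $X_2$. In this submodel $\hat\theta$ is sufficient.

\begin{definition}
A design is a \emph{network design} if $C_{ij}\le0$ for all $i\ne j$.
\end{definition}

In this case $C$ is the Laplacian of a connected electrical network with conductances $-C_{ij}$, and $\Var(Z_i-Z_j)$ is an effective resistance \citep{Tjur1991,BaileyCameron2009}. The following are network designs whenever they are connected.

\medskip\noindent\textbf{Parallel CRTs.} A proportion $\pi_\ell>0$ of $m$ clusters receives treatment $\ell$. These clusters have size $n_\ell$ and covariance matrix $\sigma^2R_\ell$. With $r_\ell=\one^\T R_\ell^{-1}\one$, the estimate of $\theta_\ell$ has precision $w_\ell=m\pi_\ell r_\ell/\sigma^2$, and
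\[
C=C(w)=\diag(w)-ww^\T/\one^\T w .
\]
For exchangeable correlation with ICC $\rho_\ell$, we have $1/r_\ell=\rho_\ell+(1-\rho_\ell)/n_\ell$.

\medskip\noindent\textbf{Stratified CRTs and block designs.} Each cluster belongs to one stratum, matched set or enrolment period, and these have fixed effects. A stratum may contain any subset of the treatments. Then $C=\sum_bC(w_b)$, where $w_b$ is the precision vector of stratum $b$.

\medskip\noindent\textbf{Several treatments within a cluster.} Suppose that cluster $b$ has a random intercept with variance $\tau_b^2$, the remaining errors are independent, and there are no period effects. The matrix $M=\sum_b\{\diag(w_b)-w_bw_b^\T/(\one^\T w_b+\tau_b^{-2})\}$ has nonpositive off-diagonal entries and nonnegative row sums. Hence $C=M-M\one\one^\T M/\one^\T M\one$ has nonpositive off-diagonal entries.

\subsection{Design criteria}

Fix a level $\alpha>0$ and a power $1-\beta$ with $\alpha<1-\beta<1$. The symbol $c$, and the constants in $O(\cdot)$ and $\asymp$, depend only on $\alpha$ and $\beta$ unless stated otherwise. In particular, they do not depend on $K$ or on the design.

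\begin{definition}
The \emph{detectable range} of a level $\alpha$ test is the infimum of the values $\delta$ for which its power is at least $1-\beta$ throughout $\Delta_\delta$. The \emph{smallest detectable range} $\delta^*(C)$ is the infimum of this quantity over all level $\alpha$ tests.
\end{definition}

\begin{definition}
The \emph{largest standard error} and the \emph{expected range} of a design are
\[
D(C)=\max_{i,j}\{\Var(Z_i-Z_j)\}^{1/2},\qquad W(C)=\E\rg(Z).
\]
\end{definition}

A single pair gives a lower bound for $W$, and the usual bound for a Gaussian maximum gives an upper bound:
\begin{equation}\label{DW}
\sqrt{2/\pi}\,D\le W\le2D\sqrt{\log(K+1)} .
\end{equation}
Each of $\delta^*$, $D$ and $W$ is homogeneous of degree $-1/2$ in $C$. Each is also nonincreasing in the Loewner order, because reducing $C$ amounts to adding independent noise in \eqref{model}.

The chi-square test has noncentrality parameter $\theta^\T C\theta$, whose minimum over $\Delta_\delta$ is $\delta^2/D^2$. Its detectable range is therefore
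\begin{equation}\label{chi}
\delta_\chi(C)=D\sqrt{\phi^*}\asymp DK^{1/4},
\end{equation}
where $\phi^*\asymp\sqrt K$ is the noncentrality that gives power $1-\beta$ with $K$ degrees of freedom.

The \emph{range test} rejects when $\rg(\hat\theta)$ exceeds the upper $\alpha$ quantile of $\rg(Z)$. We write $\delta_R(C)$ for its detectable range. In a balanced design it is Tukey's test with known variance. In an unbalanced design it differs from the Tukey--Kramer test, since the differences are not standardized.

\section{The smallest detectable range}

The following theorem is the main result of the paper.

\begin{theorem}\label{main}
For every $K\ge1$ and every network design in model \eqref{model},
\begin{equation}\label{maineq}
W-cD\log(2+W/D)\ \le\ \delta^*\ \le\ \delta_R\ \le\ W+cD .
\end{equation}
\end{theorem}

The upper bound is a consequence of Gaussian concentration. For the lower bound we construct a random mean vector that has range close to $W$ and leaves the distribution of the data almost unchanged. It is the difference of two independent peaks. The location of a peak is drawn from the law $p$ of the treatment with the largest estimation error, restricted to a set of probability at least one half. Its shape is built from the eigenvectors of $\diag(p)^{-1}C$. The sign condition on $C$ makes the negative of this matrix the generator of a Markov chain, and the chain is used to show that the peaks can be made nearly as high as the maximum of the noise.

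\begin{corollary}\label{cor1}
For all network designs,
\[
\delta^*\asymp\delta_R\asymp W\qquad\text{and}\qquad\delta_R-\delta^*\le cD\log\log(K+3).
\]
Along any sequence of network designs with $W/D\to\infty$, both $\delta^*/W$ and $\delta_R/W$ tend to one.
\end{corollary}

Consider next the random walk on $\mathcal S$ that moves from $i$ to $j\neq i$ with probability $-C_{ij}/C_{ii}$. Let $t_{\rm hit}$ be its largest expected hitting time, and let $t_{\rm cov}$ be the expected time to visit all treatments from the worst starting point. By the commute time identity, $D^2\tr C$ is the largest expected commute time. The vector $Z$ is the Gaussian free field of the network, and $\E\max_i Z_i=W/2$. \citet{DLP2012} proved that $t_{\rm cov}$ is within universal constant factors of $\tfrac12\tr(C)(\E\max_iZ_i)^2$. \citet{Zhai2018} proved that the ratio tends to one when $t_{\rm hit}/t_{\rm cov}\to0$. These two results give the following form of Theorem~\ref{main}.

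\begin{corollary}\label{cor2}
For all network designs, $\delta^{*2}\asymp t_{\rm cov}/\tr C$. If $t_{\rm hit}/t_{\rm cov}\to0$, then
\[
\delta^{*2}=\{8+o(1)\}\,t_{\rm cov}/\tr C .
\]
\end{corollary}

\begin{example}
Place $K+1=N^2$ treatments on an $N\times N$ torus. Compare each pair of neighbours in one block, which estimates their difference with unit variance. Then $\tr C=4N^2$, $t_{\rm hit}\asymp N^2\log N$ and $t_{\rm cov}\sim(4/\pi)N^2\log^2N$ \citep{DPRZ2004}. Hence $\delta^*\sim\delta_R\sim\sqrt{2/\pi}\,\log K$, whereas $\delta_\chi\asymp K^{1/4}\sqrt{\log K}$.
\end{example}

The next two examples show that the sign condition cannot be dropped, and that the remainder in the lower bound cannot be reduced to $O(D)$.

\begin{example}\label{cube}
Index the treatments by $x\in\{-1,1\}^d$. Let $Z_x=\zeta^\T x+Z'_x$, where $\zeta\sim N(0,I_d)$ and $Z'$ is $2^{-d}$ times an independent standard normal vector in the orthogonal complement of the affine functions. Then $W\ge2\E\|\zeta\|_1=2d\sqrt{2/\pi}$ and $D\asymp\sqrt d$.

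Decompose $\theta_x=\mu_0+\mu^\T x+\theta'_x$ in the same way, so that $\rg(\theta)\le2\sqrt d\,\|\mu\|_2+2\|\theta'\|_2$. Two chi-square tests of level $\alpha/2$ detect $\|\mu\|_2\ge cd^{1/4}$ and $\|\theta'\|_2\ge c$, respectively. Thus $\delta^*\le cd^{3/4}$, and $\delta^*/W\to0$.

The range test is also far from optimal here. Take $\theta'=0$ and $\mu=(t,\ldots,t)^\T$ with $t=Bd^{-1/4}$. The mean of $\|\mu+\zeta\|_1$ then exceeds that of $\|\zeta\|_1$ by order $B^2\sqrt d$, so this alternative is detected for large $B$. But now add one further treatment whose error is the average of all the $Z_x$ plus an independent $N(0,1)$ variable. The bound $\delta^*\le cd^{3/4}$ persists, by a third test. If only the new treatment has a nonzero mean, equal to $d/2$, then with probability tending to one its estimate is neither the largest nor the smallest. The power of the range test tends to $\alpha$, and so $\delta_R\ge d/2$ for large $d$.
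\end{example}

\begin{example}\label{tree}
Let the treatments be the vertices of a rooted tree of depth $n$ in which each vertex at depth $j-1$ has $N_j\ge2$ children. Each edge is a block that estimates a difference with unit variance, so $D^2=2n$. Put $u_j=\sqrt{2\log N_j}$. Choose $N_1,\ldots,N_n$ successively so large that the maximum of $N_j$ independent standard normal variables has mean at least $u_j-1$, and that with probability at least $1-\alpha/n$ all edge errors at depth $j$ are at most $u_j+1$ in absolute value. Following the largest error at each step gives $W\ge2\sum_j(u_j-1)$.

Reject $H_0$ if, for some $j$, an edge estimate at depth $j$ exceeds $u_j+1$ in absolute value. This test has level $\alpha$. Define $z$ by $\Phi(z)^{2n}=\beta$, and suppose that $\rg(\theta)\ge2\sum_j(u_j+1)-2nz$. Let $\theta_e$ be the increments along the path from the smallest mean to the largest, and let $j(e)$ be the depth of edge $e$. The acceptance probability is at most $\prod_e\Phi(u_{j(e)}+1-\theta_e)$. If the path has $2n$ edges, this is at most $\beta$ by log-concavity of $\Phi$. If it has fewer, the arguments of $\Phi$ sum to at most $2nz-\min_ju_j$, and the product is again at most $\beta$ once the $N_j$ are large. Therefore $(W-\delta^*)/D\ge\sqrt{2n}\,(z-2)\to\infty$.
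\end{example}

\begin{remark}
Suppose that $\Sigma$ is known only up to a scalar, which is estimated with $f\ge1$ error degrees of freedom. The lower bound in \eqref{maineq} still holds. Fixed quantiles of $\chi_f/\sqrt f$ are positive and equal to $1+O(f^{-1/2})$, so the studentized range test has detectable range at most $\{1+O(f^{-1/2})\}(W+cD)$.
\end{remark}

\section{Designs that are optimal over all tests}

Expected Gaussian maxima have been used as design criteria in bandit problems, where they control the error of particular estimators \citep{KJKJ2020}. By Theorem~\ref{main}, in a network design the expected range also limits every test of homogeneity. We now draw the consequences for allocation. As in \citet{WaniSingh2026}, designs are approximate, so that numbers of clusters and cluster sizes are treated as real numbers.

\subsection{General classes of designs}

Let $\mathcal C$ be a set of information matrices per cluster, so that a trial with $m$ clusters has information $mC$ for some $C\in\mathcal C$. We call $\mathcal C$ \emph{closed under pooling} if, for $C_0,C_1\in\mathcal C$ and $0<\varepsilon<1$, some member of $\mathcal C$ dominates $(1-\varepsilon)C_0+\varepsilon C_1$ in the Loewner order. Put $W_*=\inf_{\mathcal C}W$ and $D_*=\inf_{\mathcal C}D$. By homogeneity, the minimal number of clusters over all designs in $\mathcal C$ and all tests is
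\[
m^*=\inf_{C\in\mathcal C}\delta^*(C)^2/\delta^2 .
\]

\begin{theorem}\label{design}
Let $\mathcal C$ be a class of network designs that is closed under pooling and has $D_*>0$. Then $m^*\asymp W_*^2/\delta^2$ and
\begin{equation}\label{designeq}
\big|\delta\sqrt{m^*}-W_*\big|\le c\,W_*^{1/3}D_*^{2/3}\log(2+W_*/D_*).
\end{equation}
Both upper bounds are attained with the range test.
\end{theorem}

The design in the proof pools a design that nearly minimizes $W$ with a fraction of order $(D_*/W_*)^{2/3}$ of one that nearly minimizes $D$. By \eqref{chi}, the chi-square test with its maximin design needs $m_\chi=\phi^*D_*^2/\delta^2$ clusters. Hence \eqref{DW} shows that $m_\chi/m^*$ is at least of order $\sqrt K/\log(K+1)$ in every class covered by Theorem~\ref{design}.

The next theorem shows that minimizing $W$ is a convex problem, and gives a condition for verifying optimality. It does not need the sign condition. Its proof adapts the argument for the minimal mean width position of a convex body \citep{GM2000}.

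\begin{theorem}\label{equiv}
Let $C$ and $C'$ be information matrices of rank $K$, and let $Z\sim N(0,C^+)$. Then
\begin{equation}\label{tangent}
W(C')^{-2}\le W(C)^{-3}\Cov\{\rg(Z),Z^\T C'Z\},
\end{equation}
with equality at $C'=C$. Consequently $W^{-2}$ is concave. If $\mathcal C$ is a convex set of such matrices, then $C\in\mathcal C$ minimizes $W$ over $\mathcal C$ if and only if
\[
\Cov\{\rg(Z),Z^\T C'Z\}\le W(C)\qquad\text{for all }C'\in\mathcal C .
\]
\end{theorem}

\subsection{Parallel cluster randomized trials}

We treat the two design spaces of \citet{WaniSingh2026} together.

\medskip\noindent\textbf{Case 1.} The cluster sizes and correlation matrices are prespecified, and $\pi$ is optimized. Put $a_\ell(s)=1/r_\ell$ for all $s\in[0,1]$.

\medskip\noindent\textbf{Case 2.} The correlations are exchangeable with $0<\rho_\ell<1$, and $(\pi,n)$ is optimized subject to $\sum_\ell\pi_\ell n_\ell=\eta$. Put
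\[
a_\ell(s)=\Big\{\sqrt{s\rho_\ell}+\sqrt{(1-s)(1-\rho_\ell)/\eta}\Big\}^2,\qquad s\in[0,1].
\]

\noindent In both cases define
\[
A(s)=\sum_\ell a_\ell(s),\qquad\mathcal E(s)=\sum_\ell a_\ell(s)\log\frac{A(s)}{a_\ell(s)},\qquad A=\max_sA(s),\qquad H=\frac{\max_s\mathcal E(s)}{A},
\]
and let $s^*$ maximize $\mathcal E$. Note that $0<H\le\log(K+1)$. In Case 1, $H$ is the Shannon entropy of the allocation $\pi_\ell\propto1/r_\ell$. This allocation is maximin for the chi-square test when none of its components exceeds one half \citep{WaniSingh2026}. In Case 2, $A$ is the largest eigenvalue that appears in their joint maximin theorem.

\begin{theorem}\label{entropy}
In Cases 1 and 2, the minimal number of clusters over all designs and all tests satisfies $m^*\asymp\sigma^2A(1+H)/\delta^2$ and
\begin{equation}\label{entropyeq}
m^*=\frac{8\sigma^2A}{\delta^2}\Big[H+O\big\{(1+H)^{2/3}\log(2+H)\big\}\Big].
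\end{equation}
Both upper bounds are attained by the range test and a design with precisions
\begin{equation}\label{wopt}
w_\ell\ \propto\ \frac{1-\varepsilon}{H}\log\frac{A(s^*)}{a_\ell(s^*)}+\varepsilon,\qquad\varepsilon=\tfrac12(1+H)^{-1/3}.
\end{equation}
In Case 1 this design is $\pi_\ell\propto w_\ell/r_\ell$. In Case 2 it is
\begin{equation}\label{joint}
\pi_\ell\propto w_\ell\sqrt{\rho_\ell\,a_\ell(s)},\qquad n_\ell=\Big\{\frac{\eta s(1-\rho_\ell)}{(1-s)\rho_\ell}\Big\}^{1/2},
\end{equation}
where $s$ maximizes $\sum_\ell w_\ell a_\ell(s)$.
\end{theorem}

The design \eqref{wopt} does not in general equalize the precisions. Each arm can cause a false rejection, so the arms share the type I error. An arm in which precision is cheap is estimated more precisely and uses less of that error, which leaves more of it for the expensive arms. An entropy arises for a similar reason in best arm identification \citep{ChenLi2016}.

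\begin{corollary}\label{cor3}
In both cases $m_\chi/m^*\asymp\sqrt K/(1+H)$. In Case 1, as $K\to\infty$, the allocation $\pi_\ell\propto1/r_\ell$ analysed with the best test needs $\{8+o(1)\}\sigma^2A\log K/\delta^2$ clusters.
\end{corollary}

\begin{example}
Consider Case 1 with $K\to\infty$. If $\max r_\ell/\min r_\ell$ stays bounded, then $H=\log K+O(1)$, with a constant depending on the bound. The allocation of \citet{WaniSingh2026} is then asymptotically optimal among all allocations and tests, provided that it is analysed with the range test. If instead $r_\ell=\ell+1$, then $H\sim\frac12\log K$. Their allocation then needs asymptotically twice as many clusters as \eqref{wopt}, even with the best test.
\end{example}

\section{Summary and Discussion}

For normal responses with known covariance, the smallest detectable range in a network design is the expected range $W$ of the estimation errors, up to $O\{\log(2+W/D)\}$ times the largest standard error. To this accuracy, the joint choice of a design and a test separates into two steps: minimize $W$, which is a convex problem, and use the range test. For parallel CRTs this leads to the entropy formula \eqref{entropyeq}.

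The bounds hold for every $K$, but we have not optimized their constants. The advantage over the chi-square test is an advantage in order as $K$ grows, and we make no numerical claim for trials with a handful of arms. Example~\ref{tree} shows that $(W-\delta^*)/D$ can be unbounded, but we do not know whether the logarithm in \eqref{maineq} is its exact worst-case order.

Several settings are not covered. We have not treated binary responses, estimated ICCs or response-adaptive allocation. Longitudinal trials with both cluster and period effects are included only when their information matrix satisfies the sign condition. Example~\ref{cube} shows that some condition is needed, and it would be useful to know whether Theorem~\ref{main} extends to multi-arm stepped wedge designs.

\begin{thebibliography}{99}

\bibitem[Addario-Berry et~al.(2010)]{ABDL2010} Addario-Berry, L., Broutin, N., Devroye, L. and Lugosi, G. (2010). On combinatorial testing problems. \emph{Annals of Statistics}, 38, 3063--3092.

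\bibitem[Arias-Castro et~al.(2008)]{ACHZ2008} Arias-Castro, E., Cand\`es, E.~J., Helgason, H. and Zeitouni, O. (2008). Searching for a trail of evidence in a maze. \emph{Annals of Statistics}, 36, 1726--1757.

\bibitem[Asadi et~al.(2018)]{AAV2018} Asadi, A.~R., Abbe, E. and Verd\'u, S. (2018). Chaining mutual information and tightening generalization bounds. \emph{Advances in Neural Information Processing Systems}, 31.

\bibitem[Bailey and Cameron(2009)]{BaileyCameron2009} Bailey, R.~A. and Cameron, P.~J. (2009). Combinatorics of optimal designs. In \emph{Surveys in Combinatorics 2009}, 19--73. Cambridge University Press.

\bibitem[Baldi Antognini et~al.(2021)]{Baldi2021} Baldi Antognini, A., Frieri, R., Novelli, M. and Zagoraiou, M. (2021). Optimal designs for testing the efficacy of heterogeneous experimental groups. \emph{Electronic Journal of Statistics}, 15, 3217--3248.

\bibitem[Berestycki(2017)]{Berestycki2017} Berestycki, N. (2017). An elementary approach to Gaussian multiplicative chaos. \emph{Electronic Communications in Probability}, 22.

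\bibitem[Bovier and Kurkova(2004)]{BK2004} Bovier, A. and Kurkova, I. (2004). Derrida's generalized random energy models 2: models with continuous hierarchies. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 40, 481--495.

\bibitem[Chen and Li(2016)]{ChenLi2016} Chen, L. and Li, J. (2016). Open problem: best arm identification: almost instance-wise optimality and the gap entropy conjecture. \emph{Conference on Learning Theory}.

\bibitem[Chhor et~al.(2022)]{CMS2022} Chhor, J., Mukherjee, R. and Sen, S. (2022). Sparse signal detection in heteroscedastic Gaussian sequence models: sharp minimax rates. arXiv:2211.08580.

\bibitem[Dembo et~al.(2004)]{DPRZ2004} Dembo, A., Peres, Y., Rosen, J. and Zeitouni, O. (2004). Cover times for Brownian motion and random walks in two dimensions. \emph{Annals of Mathematics}, 160, 433--464.

\bibitem[Ding et~al.(2012)]{DLP2012} Ding, J., Lee, J.~R. and Peres, Y. (2012). Cover times, blanket times, and majorizing measures. \emph{Annals of Mathematics}, 175, 1409--1471.

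\bibitem[Giannopoulos and Milman(2000)]{GM2000} Giannopoulos, A.~A. and Milman, V.~D. (2000). Extremal problems and isotropic positions of convex bodies. \emph{Israel Journal of Mathematics}, 117, 29--60.

\bibitem[Hayter and Hurn(1992)]{HayterHurn1992} Hayter, A.~J. and Hurn, M. (1992). Power comparisons between the $F$-test, the studentised range test, and an optimal test of the equality of several normal means. \emph{Journal of Statistical Computation and Simulation}, 42, 173--185.

\bibitem[Ingster and Suslina(2003)]{IngsterSuslina2003} Ingster, Yu.~I. and Suslina, I.~A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

\bibitem[Katz-Samuels et~al.(2020)]{KJKJ2020} Katz-Samuels, J., Jain, L., Karnin, Z. and Jamieson, K. (2020). An empirical process approach to the union bound: practical algorithms for combinatorial and linear bandits. \emph{Advances in Neural Information Processing Systems}, 33.

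\bibitem[Kiefer(1958)]{Kiefer1958} Kiefer, J. (1958). On the nonrandomized optimality and randomized nonoptimality of symmetrical designs. \emph{Annals of Mathematical Statistics}, 29, 675--699.

\bibitem[Kotekal and Gao(2021)]{KotekalGao2021} Kotekal, S. and Gao, C. (2021). Minimax rates for sparse signal detection under correlation. arXiv:2110.12966.

\bibitem[Shamov(2016)]{Shamov2016} Shamov, A. (2016). On Gaussian multiplicative chaos. \emph{Journal of Functional Analysis}, 270, 3224--3261.

\bibitem[Singh et~al.(2025)]{SSD2025} Singh, A., Singh, S.~P. and Davidov, O. (2025). Optimal designs for testing pairwise differences: a graph-based game theoretic approach. \emph{Scandinavian Journal of Statistics}, 52, 533--571.

\bibitem[Singh and Davidov(2019)]{SinghDavidov2019} Singh, S.~P. and Davidov, O. (2019). On the design of experiments with ordered treatments. \emph{Journal of the Royal Statistical Society, Series B}, 81, 881--900.

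\bibitem[Singh and Davidov(2020)]{SinghDavidov2020} Singh, S.~P. and Davidov, O. (2020). On Bayes and Nash experimental designs for hypothesis testing problems. \emph{Electronic Journal of Statistics}, 14, 3976--4003.

\bibitem[Tjur(1991)]{Tjur1991} Tjur, T. (1991). Block designs and electrical networks. \emph{Annals of Statistics}, 19, 1010--1027.

\bibitem[Wani and Singh(2026)]{WaniSingh2026} Wani, M.~A. and Singh, S.~P. (2026). Power-optimal allocation in multi-arm cluster randomized trials. arXiv:2611.00842.

\bibitem[Zhai(2018)]{Zhai2018} Zhai, A. (2018). Exponential concentration of cover times. \emph{Electronic Journal of Probability}, 23. arXiv:1407.7617.

\end{thebibliography}

\section*{Appendix}

We use two standard facts about a $1$-Lipschitz function $F$ of a standard normal vector: $\Var F\le1$, and $\Prob(F>\E F+y)\le e^{-y^2/2}$ for $y\ge0$.

\section*{Proof of Theorem \ref{main}}

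By homogeneity we may assume that $D=1$. We first fix the notation and then prove three lemmas. Vectors indexed by $\mathcal S$ are written as functions.

Let $p$ be a strictly positive probability vector on $\mathcal S$. Let $\mathcal H=\{h:\sum_xp_xh(x)=0\}$, with inner product $\langle f,h\rangle=f^\T Ch$ and norm $|h|$. Subtracting their $p$-averages from $\theta$ and $Z$ changes no contrast, and makes $Z$ a standard normal vector in $\mathcal H$.

The matrix $\mathcal L=\diag(p)^{-1}C$ is self-adjoint in $L^2(p)$. Hence $\mathcal H$ has an orthonormal basis $\psi_1,\ldots,\psi_K$ with
\[
\mathcal L\psi_i=\lambda_i\psi_i,\qquad0<\lambda_1\le\cdots\le\lambda_K,\qquad\sum_xp_x\psi_i(x)\psi_j(x)=1\{i=j\}/\lambda_i .
\]
Put $g_x=\sum_i\psi_i(x)\psi_i$, so that $\langle h,g_x\rangle=h(x)$ for $h\in\mathcal H$. The norm $|g_x|$ is the standard deviation of $Z(x)=\sum_yp_y\{Z(x)-Z(y)\}$. Therefore
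\begin{equation}\label{trace}
|g_x|\le1,\qquad\sum_i\lambda_i^{-1}=\sum_xp_x|g_x|^2=\tfrac12\sum_{x,y}p_xp_y\Var\{Z(x)-Z(y)\}\le\tfrac12 .
\end{equation}

For $u\ge0$, let $\Pi(u)$ be the orthogonal projection onto the span of those $\psi_i$ with $\lambda_i\le e^{u^2/2}$. By \eqref{trace}, $\Pi(0)=0$. Put $\omega(u)=\sqrt{\log(e+u)}$. For real $a$, define
\[
\mathcal K_a=\big\{h\in\mathcal H:|\Pi(u)h|\le\{u+a\omega(u)\}_+\text{ for all }u\ge0\big\},\qquad N_a(x)=\max_{h\in\mathcal K_a}h(x).
\]
Nested energy constraints of this kind are familiar from generalized random energy models \citep{BK2004}.

We divide the spectrum into bands. For integers $k\ge0$, let $b_k=k\omega(k)$ and $\Lambda_k=e^{b_k^2/2}$. For $k\ge1$, let $I_k=\{i:\Lambda_{k-1}<\lambda_i\le\Lambda_k\}$ and $P_k=\Pi(b_k)-\Pi(b_{k-1})$. Fix $J$ with $\Lambda_J\ge\lambda_K$, so that $P_1+\cdots+P_J$ is the identity. Since $\omega\ge1$ and $\omega'(u)\le1/\{2(e+u)\}$,
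\begin{equation}\label{gap}
b_k-b_{k-1}\le2\omega(k).
\end{equation}

The first lemma shows that, for a suitable $p$, the set $\mathcal K_8$ contains peaks nearly as high as the maximum of the noise. It is the only step that uses the sign condition. Bounding a maximum through coarsened versions of the maximizer is an idea used by \citet{AAV2018}; here the coarsening is done by a Markov chain.

\begin{lemma}\label{height}
Let $p$ be the law of $X=\arg\max_xZ(x)$. There is an absolute constant $c$ such that the set $B=\{x:N_8(x)\ge W/2-c\}$ has $p(B)\ge1/2$.
\end{lemma}

\begin{proof}
The maximizer does not depend on the centring of $Z$. It is almost surely unique and its law is strictly positive, because the contrasts have a nonsingular normal distribution.

\emph{Step 1: a Markov chain started at the maximizer.} By the sign condition, $-\mathcal L$ generates a continuous-time Markov chain $(Y_t)$ that is reversible with respect to $p$. Start it at $Y_0=X$ and, given $X$, run it independently of $Z$. The chain is stationary. By \eqref{trace} and the Cauchy--Schwarz inequality, its transition density with respect to $p$ satisfies
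\begin{equation}\label{heat}
q_t(x,y)=1+\sum_i\lambda_ie^{-t\lambda_i}\psi_i(x)\psi_i(y)\le1+1/t .
\end{equation}
For $1\le k\le J$, put
\[
t_k=k^{-6}\Lambda_k^{-1},\qquad U_k=\sum_{i\in I_k}e^{t_k\lambda_i}\psi_i(Y_{t_k})\psi_i .
\]
The times $t_k\le1$ decrease with $k$, and $t_k\lambda_i\le k^{-6}$ for $i\in I_k$. Hence $|U_k|\le e$. Since $\E\{\psi_i(Y_t)\mid Z\}=e^{-t\lambda_i}\psi_i(X)$, we have $\E(U_k\mid Z)=P_kg_X$. Stationarity and \eqref{trace} now give
\begin{equation}\label{close}
\E|U_k-P_kg_X|^2=\E|U_k|^2-\E|P_kg_X|^2=\sum_{i\in I_k}\frac{e^{2t_k\lambda_i}-1}{\lambda_i}\le4k^{-6}.
\end{equation}

\emph{Step 2: the noise in the directions $U_k$.} Let $\bar U_k=U_k/|U_k|$, with $\bar U_k=0$ if $U_k=0$. Put $\zeta_k=\langle Z,\bar U_k\rangle$ and $T_k=(\zeta_1^2+\cdots+\zeta_k^2)^{1/2}$. The vectors $\bar U_1,\ldots,\bar U_k$ are orthogonal and are functions of $(Y_{t_k},\ldots,Y_{t_1})$. By the Markov property, the joint law of $Z$ and $(Y_{t_k},\ldots,Y_{t_1})$ has density $q_{t_k}(X,Y_{t_k})$ with respect to the product of their marginal laws. By \eqref{heat}, this density is at most $2k^6\Lambda_k$. Under the product law and given the chain, $T_k^2$ is chi-square with at most $k$ degrees of freedom. It follows that
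\[
\E\exp\Big\{\frac{kT_k^2}{2(k+1)}\Big\}\le2k^6\Lambda_k(k+1)^{k/2}.
\]
Let $y_k=(k+2)\omega(k)$. Since $(k+2)^2\ge(k+1)(k+3)$,
\[
\frac{ky_k^2}{2(k+1)}\ge\frac{b_k^2}{2}+\frac{3k}{2}\log(e+k).
\]
Markov's inequality gives $\Prob(T_k>y_k+y)\le2k^6(e+k)^{-k}e^{-y^2/4}$ for $y\ge0$. Integrating,
\begin{equation}\label{tail}
\E\big[T_k1\{T_k>y_k\}\big]\le2k^6(e+k)^{-k}(y_k+\sqrt\pi).
\end{equation}

\emph{Step 3: a member of $\mathcal K_8$.} Define $h=\sum_k\zeta_k1\{T_k\le y_k\}\bar U_k$. If $j$ is the last index not exceeding $k$ with $T_j\le y_j$, then $|\Pi(b_k)h|\le T_j\le y_k$. If there is no such index, then $\Pi(b_k)h=0$. For $b_{k-1}<u\le b_k$ we have $k\le u+1$, and so $\omega(k)\le2\omega(u)$. By \eqref{gap},
\[
|\Pi(u)h|\le y_k=b_k+2\omega(k)\le u+4\omega(k)\le u+8\omega(u).
\]
Thus $h\in\mathcal K_8$, and also $|P_kh|\le y_k$. With $U=\sum_kU_k$,
\[
\langle Z,U\rangle=\sum_k\zeta_k|U_k|\le\langle h,U\rangle+e\sum_kT_k1\{T_k>y_k\}\le N_8(X)+R,
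\]
where
\[
R=\sum_ky_k|U_k-P_kg_X|+e\sum_kT_k1\{T_k>y_k\}.
\]
By \eqref{close} and \eqref{tail}, $\E R$ is at most an absolute constant $c_0$. Since $\E(U\mid Z)=g_X$, conditioning on $Z$ gives
\[
\max_xZ(x)=\langle Z,g_X\rangle\le N_8(X)+\E(R\mid Z).
\]
The left side has mean $W/2$ by symmetry, and variance at most one by \eqref{trace}. Hence $\E\{W/2-N_8(X)\}_+\le c_0+1$. Markov's inequality proves the lemma with $c=2(c_0+1)$.
\end{proof}

The second lemma shows that peaks of height about $N_{-a}(x)$ cannot be detected when their location is random. Its proof is a second moment argument with a barrier, as in the theory of Gaussian multiplicative chaos \citep{Berestycki2017}. See \citet{Shamov2016} for the relation between that theory and random shifts.

\begin{lemma}\label{hide}
For each $\tau\in(0,1)$ there is an integer $a\ge8$, depending only on $\tau$, with the following property. Let $p(B)\ge1/2$, and let $\xi$ have law $\bar p=p(\cdot\mid B)$ and be independent of $Z$. There are vectors $h_x\in\mathcal H$ such that $h_x(x)\ge N_{-a}(x)-c$ for an absolute constant $c$, and such that the laws of $Z+h_\xi$ and $Z$ are within total variation distance $\tau$.
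\end{lemma}

\begin{proof}
Let $a\ge8$ be an integer, and let $h_x^*\in\mathcal K_{-a}$ attain $N_{-a}(x)$. Define
\[
h_x=\sum_k\gamma_k(x)P_kg_x,\qquad
\gamma_k(x)=\begin{cases}|P_kh_x^*|/|P_kg_x|,&|P_kg_x|\ge k^{-3},\\0,&\text{otherwise.}\end{cases}
\]
Then $|P_kh_x|\le|P_kh_x^*|\le b_k$. Since $b_k\ge k$,
\begin{equation}\label{energy}
|\Pi(b_k)h_x|\le v_k:=(k-a)_+\,\omega(k),\qquad0\le\gamma_k(x)\le k^3b_k .
\end{equation}
In particular, $\gamma_k(x)=0$ for $k\le a$. Moreover,
\[
h_x(x)=\sum_k\gamma_k(x)|P_kg_x|^2\ge\sum_k|P_kh_x^*|\,|P_kg_x|-\sum_kk^{-3}b_k\ge N_{-a}(x)-c .
\]

Let $(Z_t)_{0\le t\le J}$ start at zero, have independent increments, and move during $[k-1,k]$ as a standard Brownian motion in the range of $P_k$. We may take $Z=Z_J$. Put $V_t(x)=\Var\langle h_x,Z_t\rangle$, and consider the martingales
\[
M_t(x)=\exp\{\langle h_x,Z_t\rangle-V_t(x)/2\}.
\]
They equal one for $t\le a$. The likelihood ratio of $Z+h_\xi$ with respect to $Z$ is $G=\sum_x\bar p_xM_J(x)$. For $k>a$ let $\mu_k=(k-a/2)^2\omega(k)^2/2$, and define
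\[
S_x=\inf\{t\in(a,J]:\log M_t(x)\ge\mu_{\lceil t\rceil}\},\qquad\widetilde G=\sum_x\bar p_xM_{J\wedge S_x}(x),
\]
with $\inf\emptyset=\infty$.

\emph{The effect of stopping.} Let $Q_x$ be the probability measure with density $M_J(x)$. Under $Q_x$, the process $\log M_t(x)-V_t(x)/2$ is a standard Brownian motion evaluated at time $V_t(x)$. By \eqref{energy}, $V_t(x)\le v_k^2$ for $t\le k$. Also $\mu_k-v_k^2/2\ge v_ka\omega(k)/2$. The maximal inequality for Brownian motion gives
\[
Q_x(S_x\le J)\le\sum_{k>a}e^{-a^2\omega(k)^2/8}\le\sum_{k>a}(e+k)^{-8}.
\]
By optional stopping, $M_J(x)$ and $M_{S_x}(x)$ both have integral $Q_x(S_x\le J)$ over the event $\{S_x\le J\}$. Hence
\begin{equation}\label{stop}
\E|G-\widetilde G|\le2\sum_{k>a}(e+k)^{-8}.
\end{equation}

\emph{The variance after stopping.} For any function $f$ on $\mathcal S$, Bessel's inequality in $L^2(p)$ gives
\[
\Big|\sum_xp_xf(x)P_kg_x\Big|^2=\sum_{i\in I_k}\Big\{\sum_xp_xf(x)\psi_i(x)\Big\}^2\le\Lambda_{k-1}^{-1}\sum_xp_xf(x)^2 .
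\]
We have $\sum_x\bar p_x^2/p_x\le2$. For $k>a$ and $t\in(k-1,k]$, we also have $\E[1\{t<S_x\}M_t(x)^2]\le e^{\mu_k}$. By the It\^o isometry and \eqref{energy},
\begin{align*}
\E(\widetilde G-1)^2&=\sum_{a<k\le J}\int_{k-1}^k\E\Big|\sum_x\bar p_x1\{t<S_x\}M_t(x)\gamma_k(x)P_kg_x\Big|^2dt\\
&\le2\sum_{k>a}k^6b_k^2\,e^{\mu_k}/\Lambda_{k-1}.
\end{align*}
For $k>a\ge8$ we have $\mu_k\le(k-4)^2\omega(k)^2/2$, while $b_{k-1}\ge(k-2)\omega(k)$ by \eqref{gap}. So $e^{\mu_k}/\Lambda_{k-1}\le(e+k)^{-(2k-6)}\le(e+k)^{-k}$, and
\begin{equation}\label{var}
\E(\widetilde G-1)^2\le2\sum_{k>a}k^6b_k^2(e+k)^{-k}.
\end{equation}
The right sides of \eqref{stop} and \eqref{var} are tails of fixed convergent series. Therefore $\frac12\E|G-1|\le\tau$ once $a$ is large enough in terms of $\tau$ alone.
\end{proof}

The third lemma bounds the height lost in passing from $\mathcal K_a$ to $\mathcal K_{-a}$.

\begin{lemma}\label{shrink}
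For $a\ge1$ there is a constant $c_a$, depending only on $a$, such that
\[
N_{-a}(x)\ge(1-\varepsilon)N_a(x)-c_a\log(1/\varepsilon)\qquad\text{for all }x\in\mathcal S\text{ and }0<\varepsilon\le1/2 .
\]
\end{lemma}

\begin{proof}
Let $d=2a\,\omega(8a^2/\varepsilon^2)$. Since $\omega(u)^2\le2u$ for $u\ge1$, we have $2a\omega(u)\le\varepsilon u$ for $u\ge8a^2/\varepsilon^2$. Hence $2a\omega(u)\le\max(d,\varepsilon u)$ for all $u\ge0$. The nondecreasing function $F(t)=\min\{(1-\varepsilon)t,(t-d)_+\}$ therefore satisfies
\begin{equation}\label{F}
F\{u+a\omega(u)\}\le\{u-a\omega(u)\}_+ .
\end{equation}
Take $h=\sum_ih_i\psi_i\in\mathcal K_a$, and put $s_0=0$ and $s_i=(h_1^2+\cdots+h_i^2)^{1/2}$. Let $f(t)=F(t)/t$, and let $f_i$ be the average of $f$ over $(s_{i-1},s_i)$ with respect to the measure $2t\,dt$, with $f_i=0$ if $h_i=0$. Define $h'=\sum_if_ih_i\psi_i$. By Jensen's inequality,
\[
\sum_{j\le i}f_j^2h_j^2\le\int_0^{s_i}f(t)^2\,2t\,dt\le F(s_i)^2 .
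\]
The last step uses the two bounds $f^2\le(1-\varepsilon)^2$ and $f(t)^2\le(1-d/t)_+$. Thus $|\Pi(u)h'|\le F(|\Pi(u)h|)$ for all $u$, and $h'\in\mathcal K_{-a}$ by \eqref{F}. Since $f(t)=1-\varepsilon$ for $t\ge d/\varepsilon$, Jensen's inequality also gives
\[
|h'-(1-\varepsilon)h|^2\le\int_0^\infty\{1-\varepsilon-f(t)\}^2\,2t\,dt\le d^2+\int_d^{d/\varepsilon}\frac{2d^2}{t}\,dt=d^2\{1+2\log(1/\varepsilon)\}.
\]
This is at most $c_a^2\log^2(1/\varepsilon)$. As $|g_x|\le1$, we obtain $h'(x)\ge(1-\varepsilon)h(x)-c_a\log(1/\varepsilon)$. Maximizing over $h$ proves the lemma.
\end{proof}

We can now prove the theorem.

\begin{proof}
\textbf{Part I: the upper bound.} The function $\rg$ is $1$-Lipschitz on $\mathcal H$, since $|g_x-g_y|\le D=1$. The critical value of the range test is therefore at most $W+\sqrt{2\log(1/\alpha)}$. If $\theta(x)-\theta(y)\ge\delta$, then $\rg(\hat\theta)\ge\delta+Z(x)-Z(y)$. Hence
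\[
\delta^*\le\delta_R\le W+\sqrt{2\log(1/\alpha)}+\sqrt{2\log(1/\beta)} .
\]

\noindent\textbf{Part II: the lower bound.} Let $\tau=(1-\alpha-\beta)/11$ and $0<\varepsilon\le1/2$. Take $p$ and $B$ from Lemma~\ref{height}, and then $a$ and $h_x$ from Lemma~\ref{hide}. Since $N_a\ge N_8$, the three lemmas give
\begin{equation}\label{peak}
h_x(x)\ge\kappa:=(1-\varepsilon)W/2-c\log(1/\varepsilon),\qquad x\in B .
\end{equation}
Let $\xi$, $\xi'$ and $Z$ be independent, with $\xi$ and $\xi'$ distributed as $\bar p$, and put $\vartheta=h_\xi-h_{\xi'}$. The law of $Z+\vartheta$ is within total variation distance $\tau$ of the law of $Z-h_{\xi'}$. By symmetry of $Z$, the latter is within $\tau$ of the law of $Z$. So a level $\alpha$ test rejects with probability at most $\alpha+2\tau$ when $\theta=\vartheta$.

We next show that the two peaks rarely cancel. Let $y=\sqrt{2\log(1/\tau)}$. For fixed $x$, the variable $Z(x)$ is centred normal with variance at most one and is independent of $\xi$. Thus
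\[
\tfrac12\Prob\{h_\xi(x)>y\}\le\Prob\{Z(x)+h_\xi(x)>y\}\le\Prob\{Z(x)>y\}+\tau\le2\tau .
\]
By independence of $\xi$ and $\xi'$, both $h_\xi(\xi')\le y$ and $h_{\xi'}(\xi)\le y$ hold with probability at least $1-8\tau$. On this event, \eqref{peak} gives
\[
\rg(\vartheta)\ge\vartheta(\xi)-\vartheta(\xi')\ge2\kappa-2y .
\]
If a level $\alpha$ test had power at least $1-\beta$ throughout $\Delta_\delta$ for some $\delta\le2\kappa-2y$, we would have $1-\beta-8\tau\le\alpha+2\tau$. This contradicts the choice of $\tau$. Hence $\delta^*\ge2\kappa-2y$. Restoring the scale,
\begin{equation}\label{epsform}
\delta^*\ge(1-\varepsilon)W-cD\log(1/\varepsilon),\qquad0<\varepsilon\le1/2 .
\end{equation}
The choice $\varepsilon=1/(2+W/D)$ gives \eqref{maineq}.
\end{proof}

\section*{Proof of Corollaries \ref{cor1} and \ref{cor2}}

\begin{proof}
Some $\theta\in\Delta_\delta$ has $\theta^\T C\theta=\delta^2/D^2$. The Neyman--Pearson lemma therefore gives
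\[
\delta^*\ge\{\Phi^{-1}(1-\alpha)+\Phi^{-1}(1-\beta)\}D,
\]
and the factor in braces is positive. By \eqref{epsform} with $\varepsilon=1/2$, we get $W\le2\delta^*+cD\le c\delta^*$. By \eqref{maineq} and \eqref{DW}, $\delta_R\le cW$. The remaining claims of Corollary~\ref{cor1} follow directly from \eqref{maineq} and \eqref{DW}.

The results quoted before Corollary~\ref{cor2} state that $t_{\rm cov}\asymp W^2\tr C$, and that $t_{\rm cov}\sim W^2\tr(C)/8$ when $t_{\rm hit}/t_{\rm cov}\to0$. In the latter case $W/D\to\infty$, because $D^2\tr C\le2t_{\rm hit}$. Now apply Corollary~\ref{cor1}.
\end{proof}

\section*{Proof of Theorem \ref{design}}

\begin{proof}
The relation $m^*\asymp W_*^2/\delta^2$ follows from Corollary~\ref{cor1}. Let $\varepsilon=\frac14(D_*/W_*)^{2/3}$, which is less than $1/2$ by \eqref{DW}. Choose $C_D\in\mathcal C$ with $D(C_D)\le2D_*$. For $C\in\mathcal C$, let $C_\varepsilon\in\mathcal C$ dominate $(1-\varepsilon)C+\varepsilon C_D$. By monotonicity and homogeneity,
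\[
D(C_\varepsilon)\le\frac{2D_*}{\sqrt\varepsilon},\qquad W(C_\varepsilon)\le\frac{W(C)}{\sqrt{1-\varepsilon}},\qquad\delta^*(C_\varepsilon)\le\frac{\delta^*(C)}{\sqrt{1-\varepsilon}} .
\]
If $W(C)\le W_*+D_*$, then Theorem~\ref{main} gives
\[
\delta_R(C_\varepsilon)\le W_*+c(\varepsilon W_*+D_*/\sqrt\varepsilon).
\]
For every $C\in\mathcal C$, applying \eqref{epsform} to $C_\varepsilon$ gives
\[
\delta^*(C)\ge(1-\varepsilon)^{3/2}W_*-cD_*\varepsilon^{-1/2}\log(1/\varepsilon).
\]
Both $\varepsilon W_*$ and $D_*/\sqrt\varepsilon$ are constant multiples of $W_*^{1/3}D_*^{2/3}$, which is at most $cW_*$. This proves \eqref{designeq} and the statement about the range test.
\end{proof}

\section*{Proof of Theorem \ref{equiv}}

\begin{proof}
Choose coordinates on $\one^\perp$ in which $C$ is the identity. Then $Z$ is standard normal, and $\rg$ becomes a norm $f$. Write $W=W(C)$. Gaussian integration by parts gives
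\[
\Gamma:=\E\{f(Z)(ZZ^\T-I)\}=\E\{\nabla f(Z)Z^\T\}.
\]
The matrix $\Gamma$ is the Hessian at zero of the convex function $\mu\mapsto\E f(Z+\mu)$, so it is nonnegative definite. Euler's identity gives $\tr\Gamma=W$. Also, $\tr(\Gamma C')=\Cov\{f(Z),Z^\T C'Z\}$.

A norm satisfies $f(y)\ge\nabla f(z)^\T y$ wherever the gradient exists. Therefore
\[
W(C')=\E f(C'^{-1/2}Z)\ge\tr(\Gamma C'^{-1/2})\ge W\{\tr(\Gamma C')/W\}^{-1/2}.
\]
The last step is Jensen's inequality for $t\mapsto t^{-1/2}$, with weights $\Gamma_{ii}/W$ in an eigenbasis of $C'$. This is \eqref{tangent}, and equality holds at $C'=C$.

Thus $W^{-2}$ is a minimum of linear functions, and so it is concave. It is also differentiable, because the normal density is smooth in its precision matrix. The right side of \eqref{tangent} is therefore its tangent at $C$. The last claim is the first-order condition for maximizing a differentiable concave function over a convex set.
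\end{proof}

\section*{Proof of Theorem \ref{entropy} and Corollary \ref{cor3}}

Two lemmas are needed. For a positive vector $w$, let $t(w)$ be the unique positive solution of $\sum_\ell\exp(-w_\ell t^2/2)=1$.

\begin{lemma}\label{indep}
For $C=C(w)$, we have $2t(w)-8D\le W\le2t(w)+2D$.
\end{lemma}

\begin{proof}
We may take the $Z_\ell$ independent with standard deviations $s_\ell=w_\ell^{-1/2}\le D$. Then $W=2\E\max_\ell Z_\ell$. Write $t=t(w)$, and let $\varphi$ be the standard normal density. First,
\[
\E\max_\ell Z_\ell\le t+\sum_\ell\E(Z_\ell-t)_+\le t+\sum_\ell s_\ell\varphi(t/s_\ell)\le t+D .
\]
Next, $\int_{u-1}^u\varphi\ge\varphi(1)e^{-u^2/2}$ for $u\ge0$. Hence $\sum_\ell\Prob(Z_\ell>t-D)\ge\varphi(1)$. By independence,
\[
\Prob(\max_\ell Z_\ell>t-D)\ge1-e^{-\varphi(1)}>1/5 .
\]
The maximum has variance at most $D^2$, so Chebyshev's inequality forces $\E\max_\ell Z_\ell\ge t-4D$.
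\end{proof}

\begin{lemma}\label{cost}
Let $m=\sigma=1$, and put $\Psi(w)=\max_s\sum_\ell a_\ell(s)w_\ell$. The precision vector of every design has $\Psi(w)\le1$. Every positive $w$ with $\Psi(w)=1$ is the precision vector of a design, given by $\pi_\ell=w_\ell/r_\ell$ in Case 1 and by \eqref{joint} in Case 2.
\end{lemma}

\begin{proof}
Case 1 is immediate. In Case 2, $1/w_\ell=\rho_\ell/\pi_\ell+(1-\rho_\ell)/(\pi_\ell n_\ell)$. As in \citet{WaniSingh2026}, the Cauchy--Schwarz inequality gives
\[
a_\ell(s)w_\ell\le s\pi_\ell+(1-s)\pi_\ell n_\ell/\eta .
\]
Summing over $\ell$ gives $\Psi(w)\le1$.

Conversely, let $\Psi(w)=1$ be attained at $s$. Each $a_\ell$ is positive and concave on $[0,1]$, with $a_\ell'(0+)=\infty$ and $a_\ell'(1-)=-\infty$. So $0<s<1$. Define $\pi_\ell$ and $n_\ell$ by
\[
\pi_\ell=w_\ell\sqrt{\frac{\rho_\ell a_\ell(s)}{s}},\qquad\frac{\pi_\ell n_\ell}{\eta}=w_\ell\sqrt{\frac{(1-\rho_\ell)a_\ell(s)}{\eta(1-s)}} .
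\]
Substitution shows that the precision of arm $\ell$ is $w_\ell$, and that
\[
s\pi_\ell+(1-s)\pi_\ell n_\ell/\eta=w_\ell a_\ell(s),\qquad\pi_\ell-\pi_\ell n_\ell/\eta=w_\ell a_\ell'(s).
\]
The right sides sum over $\ell$ to one and zero, respectively. Hence $\sum_\ell\pi_\ell=1$ and $\sum_\ell\pi_\ell n_\ell=\eta$.
\end{proof}

We now prove the theorem and its corollary.

\begin{proof}
Take $\sigma=1$. By Lemma~\ref{cost} and homogeneity, we may work with $\mathcal C=\{C(w):w>0,\ \Psi(w)\le1\}$. This class is closed under pooling, because $\Psi$ is convex and $\theta^\T C(w)\theta=\min_b\sum_\ell w_\ell(\theta_\ell-b)^2$ is concave in $w$. The vector $\one/A$ is feasible, and every feasible $w$ has $\min_\ell w_\ell\le1/A$. Hence
\begin{equation}\label{Dstar}
A\le D_*^2\le2A .
\end{equation}

For feasible $w$, the numbers $q_\ell=\exp\{-w_\ell t(w)^2/2\}$ sum to one. Gibbs' inequality gives
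\begin{equation}\label{gibbs}
\frac{t(w)^2}{2}\ge\frac{t(w)^2}{2}\sum_\ell a_\ell(s^*)w_\ell=\sum_\ell a_\ell(s^*)\log\frac1{q_\ell}\ge\mathcal E(s^*)=AH .
\end{equation}
Let $w^0_\ell=(AH)^{-1}\log\{A(s^*)/a_\ell(s^*)\}$. Then $t(w^0)^2=2AH$. We claim that $\Psi(w^0)=1$. This is clear in Case 1. In Case 2,
\[
\mathcal E'(s)=\sum_\ell a_\ell'(s)\log\{A(s)/a_\ell(s)\}
\]
tends to $+\infty$ at zero and to $-\infty$ at one, so $s^*$ is interior and $\mathcal E'(s^*)=0$. The concave function $s\mapsto\sum_\ell a_\ell(s)w_\ell^0$ is therefore stationary at $s^*$, where it equals one. This proves the claim.

Take $\varepsilon$ as in \eqref{wopt}. For feasible $w$, the vector $w_\varepsilon=(1-\varepsilon)w+\varepsilon\one/A$ is feasible and has $D\le\sqrt{2A/\varepsilon}$. Lemma~\ref{indep}, \eqref{gibbs} and monotonicity give
\begin{align*}
W\{C(w)\}&\ge\sqrt{1-\varepsilon}\,W\{C(w_\varepsilon)\}\ge\sqrt{8AH(1-\varepsilon)}-8\sqrt{2A/\varepsilon},\\
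W\{C(w^0_\varepsilon)\}&\le\sqrt{8AH/(1-\varepsilon)}+2\sqrt{2A/\varepsilon}.
\end{align*}
Thus $W_*=\sqrt A\,[\sqrt{8H}+O\{(1+H)^{1/6}\}]$. Together with \eqref{DW} and \eqref{Dstar}, this shows that $W_*^2\asymp A(1+H)$. Theorem~\ref{design} now gives $m^*\asymp A(1+H)/\delta^2$ and
\[
\delta\sqrt{m^*}=\sqrt A\,\Big[\sqrt{8H}+O\big\{(1+H)^{1/6}\log(2+H)\big\}\Big].
\]
Squaring gives \eqref{entropyeq}. By Theorem~\ref{main},
\[
\delta_R\{C(w^0_\varepsilon)\}\le\sqrt A\,\big\{\sqrt{8H}+c(1+H)^{1/6}\big\}.
\]
The vector $w_\varepsilon^0$ is proportional to \eqref{wopt}, and rescaling it so that $\Psi=1$ can only reduce $\delta_R$. Lemma~\ref{cost} then gives the stated designs.

For the corollary, \eqref{chi} and \eqref{Dstar} give $m_\chi\asymp A\sqrt K/\delta^2$. The allocation $\pi_\ell\propto1/r_\ell$ has $w=\one/A$, so that $D^2=2A$ and $t(w)^2=2A\log(K+1)$. Lemma~\ref{indep} and Corollary~\ref{cor1} give $\delta^{*2}\sim8A\log K$ for this allocation.
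\end{proof}

\end{document}
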